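# How Much History Does Byzantine Robust Optimization Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Byzantine robust optimization is known to require history. We determine how much. Suppose that a $\delta$ fraction of $n$ workers is Byzantine, and that the server and the workers together carry $S$ bits from one round to the next. We prove that finding an $\epsilon$-stationary point of a smooth non-convex function takes
$$\Omega\Big(\frac{L\Delta\sigma^2}{\epsilon^4}\Big(\frac1n+\frac{\delta}{S}\Big)\Big)$$
rounds, however these bits are used. We then give a method based on secret random audits which matches this bound up to a universal constant, provided that $\epsilon$ is small and a few copies of the model fit in memory. The same law holds for variance reduction, with $L\Delta\sigma/\epsilon^3$ as the leading factor. Thus the term $\delta$ in the rate of worker momentum can be divided by the number of bits remembered, and by no more. A linear speedup requires $\Omega(\delta n)$ bits.

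## 1 Introduction

> *"…there comes a time when for every addition of knowledge you forget something that you knew before."* – Sherlock Holmes, in *A Study in Scarlet*.

Training with $n$ workers should be $n$ times faster than training with one. Byzantine workers threaten this gain, because they can bias every update by an amount too small to notice in one round. Karimireddy, He and Jaggi (2021) showed that algorithms which do not link a worker's gradients across rounds suffer an error floor. They also showed that keeping a momentum vector for each worker restores convergence.

Their method needs a fraction $\frac1n+\delta$ of the rounds that a single worker would need, so workers beyond the first $1/\delta$ bring no speedup. By analogy with robust mean estimation, they regard the term $\delta$ as unimprovable. Their results treat history as either absent or present, which leaves open what a given amount of it can buy.

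We measure history in bits and show that the right fraction is $\frac1n+\frac\delta S$. In other words, each bit of history is worth about $1/\delta$ workers. A group of about $1/\delta$ workers is likely to contain no attacker, and one bit can record whether the group is still trusted. Our lower bound says that no other use of the bit is better by more than a constant.

**Contributions.**

- We prove a trade-off between rounds and memory which holds for all algorithms, including those with stateful workers.
- We prove a version for unlimited memory. To save rounds, the state must hold a corresponding amount of information about which workers are Byzantine.
- We match the trade-off up to a constant, using stateless workers and one bit for each group of workers.
- Both bounds also hold with variance reduction, where the factor $\sqrt{1/n+\delta}$ of Karimireddy et al. becomes $1/n+\delta/S$.

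**Setup.** We use the i.i.d. model of Karimireddy et al., with the two-point queries that their variance reduced method needs.

**Definition 1** ($\delta$-robust optimization). The loss $f:\mathbb R^d\to\mathbb R$ is $L$-smooth, with $f(0)-\inf f\le\Delta$. The oracle satisfies $\mathbb E\,g(x;z)=\nabla f(x)$ and $\mathbb E\|g(x;z)-\nabla f(x)\|^2\le\sigma^2$. In every round, each of the $n$ workers is given one or two points.

- A good worker draws a fresh independent sample $z$ and returns $g(\cdot\,;z)$ at these points.
- A fixed unknown set $\mathcal B$ of at most $\delta n$ workers returns arbitrary vectors. These may depend on $f$, on $g$, and on all queries and good answers up to and including the current round.

An algorithm *solves* the problem if its output satisfies $\|\nabla f(\hat x)\|\le\epsilon$ with probability at least $1/2$, for every instance and attack. We call this the *smooth* case. The *mean-squared smooth* case also assumes $\mathbb E\|g(x;z)-g(x';z)\|^2\le L^2\|x-x'\|^2$.

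**Definition 2** ($S$ bits of history). The algorithm has a random tape $\omega$ and a state $h_t\in\{0,1\}^S$, with $h_1$ fixed. The queries of round $t$ are a function of $(t,\omega,h_t)$. The state $h_{t+1}$ is a function of $(t,\omega,h_t)$ and the $n$ answers, labelled by sender. The output is a function of $(\omega,h_{T+1})$.

The tape, the clock and all computation within a round are free. The attackers do not see the tape or the server's state.

We assume $\epsilon\le\sigma$ and treat the two cases together by writing
$$\Gamma=\begin{cases}L\Delta/\epsilon^2&\text{(smooth)},\\ L\Delta/(\sigma\epsilon)&\text{(mean-squared smooth)},\end{cases}\qquad T_1=\frac{\Gamma\sigma^2}{\epsilon^2},\qquad \Lambda=\ln\Big(nd+\frac{L\Delta+\sigma^2}{\epsilon^2}\Big).$$
Here $T_1$ is the order of the number of rounds needed by one good worker (Arjevani et al., 2023). The letters $c$ and $C$ denote positive universal constants whose values may change.

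## 2 Related work

**Rates with history.** Under bounded variance, the best rates we know of have the factor $\frac1n+\delta$ (Karimireddy et al., 2021; Allouah et al., 2023; Shi et al., 2025). For almost surely bounded noise, Allen-Zhu et al. (2021) obtain $\frac1n+\delta^2$ up to logarithms, building on Alistarh et al. (2018).

Shi et al. (2025) prove that the term $\delta$ is necessary for methods which see the workers only through a worst-case robust aggregator. Ruan et al. (2026) give tight error floors for robustly aggregated SGD. Our algorithm lies outside these classes. Kane et al. (2023) showed, for online mean estimation, that filtering entire histories bounds the *total* damage done by fixed attackers. Our upper bound realizes that idea without storing the histories.

**Memory lower bounds.** Srinivas et al. (2022) study memory in prediction with expert advice. The closest techniques to ours are those of Diakonikolas et al. (2019) for uniformity testing and of Jaeger and Tessaro (2019) in cryptography. From them we take the idea of bounding the information gained in each step by the size of the state. We know of no earlier bound of this kind for the problem of Definition 1.

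**Hard functions.** Chains of hidden directions are due to Carmon et al. (2020), and rarely revealed links to Arjevani et al. (2023). Their dimension is at least the length of the chain, so the model alone would exhaust a small memory. Low-dimensional lower bounds for exact gradients have appeared recently (see arXiv:2612.39689, arXiv:2612.42959 and their references). We need a low-dimensional chain whose links can be cancelled by a minority of the workers, and we construct one.

**Other ingredients.** Our algorithm uses grouping (Chen et al., 2017), centered clipping (Karimireddy et al., 2021), and the SARAH/SPIDER estimator (Nguyen et al., 2017; Fang et al., 2018). Discarding a small set known to contain a cheater is the player elimination of Hirt et al. (2000). Gorbunov et al. (2022) also use random checks, but theirs recompute a worker's gradient on shared data. Ours are purely statistical.

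## 3 Necessity of a large history

**Theorem 1** (Rounds versus bits). *Let $0<\delta\le\frac12$, $d\ge C\Lambda^2$, $\Gamma\ge C$ and $\delta\sigma^2\ge C\Lambda\epsilon^2$. In either case of Definition 1, an algorithm which solves the problem in $T$ rounds with $S\ge\Lambda$ bits of history has*
$$T\ \ge\ c\,T_1\Big(\frac1n+\frac\delta S\Big)+c\,\frac{L\Delta}{\epsilon^2}.$$

**Remark** (Memory at the workers). In our attack, the Byzantine workers alter their stochastic gradients and otherwise follow the protocol. The bound therefore covers stateful workers, with $S$ the combined memory of the server and all the workers. The attackers need no memory of their own and never look at another worker's gradient.

Theorem 1 counts the bits of the model too, since a free real vector could store anything. Its new term thus matters when the workers are many and the model is small. The next statement applies to models of any size, because it counts only what the state says about $\mathcal B$.

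**Theorem 2** (Rounds versus information). *Under the same conditions on $\delta,d,\Gamma,\sigma$, there are a random instance $(f_u,g_u)$ and an attack with the following property. Let each worker be Byzantine independently with probability $\delta/8$. Then every algorithm which solves the problem, with states of any size, satisfies*
$$\sum_{t=1}^T\big(I(\mathcal B;h_t\mid u,\omega)+\Lambda\big)\ \ge\ c\,\delta\,T_1 .$$

*Proof sketch.* The loss hides $K\asymp\Gamma$ keys, each a vector of $m\asymp\Lambda$ signs. A stationary point can be reached only by finding the keys in order. A binary counter reuses coordinates, so that dimension $O(\Lambda^2)$ suffices.

With probability $p\asymp m\epsilon^2/\sigma^2$, a good gradient reveals one sign of the next key. The attackers report wrong signs about $1/\delta$ times as often, so that right and wrong reports are equally likely. A report is then useful only to an algorithm that knows something about its sender.

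We show that a state holding $S$ bits about $\mathcal B$ extracts $O(pS/\delta)$ bits per round. Finding all the keys takes $\Omega(mK)$ bits, and hence $\Omega(\delta T_1/S)$ rounds. The full proof is in Appendices A and B. ∎

## 4 Robust optimization using audits

### 4.1 Anatomy of an audit

Form $M$ groups, each small enough that it probably contains no attacker. Let $G_i$ be the gradient estimate of group $i$. For four distinct groups without attackers, the product $\langle G_{i_1}-G_{i_2},G_{i_3}-G_{i_4}\rangle$ has mean zero.

Conversely, the squared error that the attackers cause in the average of the groups is an average of such products. A harmful attack therefore makes some quadruple look correlated. The server cannot afford to track all quadruples, so it secretly tracks one. It catches a harmful attack only occasionally, but it has to do so fewer than $M$ times.

We use the parameters
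$$\alpha=\frac{\epsilon}{1000},\qquad M=\min\Big(n,\Big\lfloor \frac S2\Big\rfloor\Big),\qquad \ell=\min\Big(\Big\lfloor \frac nM\Big\rfloor,\Big\lfloor\frac1{10\delta}\Big\rfloor\Big),\qquad \tau=\frac{12(\sigma^2+L\Delta)}{\alpha}.$$
Set $q=1$ in the smooth case and $q=\lceil\sigma/\alpha\rceil$ in the mean-squared smooth case. Further, set
$$R_1=\Big\lceil\frac{\sigma^2}{M\ell\alpha^2}\Big\rceil,\qquad R_2=\Big\lceil\frac q{M\ell}\Big\rceil,\qquad W=\Big\lceil\frac{L\Delta}{\alpha^2qM^6}\Big\rceil,\qquad N=M^6Wq .$$
The $N$ steps are divided into $M^6$ *epochs*, each made of $W$ *blocks* of $q$ steps. Let $\mathrm{clip}_\tau$ be the projection onto the ball of radius $\tau$ about the origin. Let $[\cdot]$ round to the nearest point of $\frac{\alpha}{2q\sqrt d}\mathbb Z^d$.

For an epoch and a quadruple of groups, let $U(i_1,i_2,i_3,i_4)$ be the average of
$$\langle G_{i_1,k}-G_{i_2,k},\;G_{i_3,k}-G_{i_4,k}\rangle$$
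over the steps $k$ of the epoch. The quadruple *fails* if $U$ exceeds its threshold. The threshold is $\alpha^2$ if $\{i_1,i_2\}\cap\{i_3,i_4\}=\emptyset$, and $17M\alpha^2$ otherwise.

**Algorithm 1** (Robustness using audits).

1. Draw $M$ disjoint groups of $\ell$ workers uniformly at random. Set $A=\{1,\dots,M\}$ and $x_1=0$.
2. At the start of each epoch, secretly draw a uniform quadruple from $\{1,\dots,M\}^4$.
3. At each step $k$:
   - If $k$ opens a block, $G_{i,k}$ is the average of $[\mathrm{clip}_\tau\,g(x_k;z)]$ over the workers of group $i$ and over $R_1$ rounds.
   - Otherwise, $G_{i,k}$ is $G_{i,k-1}$ plus the average of $[\mathrm{clip}_{q\alpha}(g(x_k;z)-g(x_{k-1};z))]$ over the group and over $R_2$ rounds.
   - Let $\bar G_k$ be the average of $G_{i,k}$ over $i\in A$, and let $\hat G_k=G_{1,k}+\mathrm{clip}_{M\alpha}(\bar G_k-G_{1,k})$.
   - Set $x_{k+1}=x_k-\frac\alpha L\nu_k$, where $\nu_k$ is $\hat G_k/\|\hat G_k\|$ rounded to $\frac1{2\sqrt d}\mathbb Z^d$.
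4. At the end of each epoch, if the secret quadruple lies in $A^4$ and fails, raise an *alarm* and delete its groups from $A$.
5. Output one of $x_1,\dots,x_N$, chosen uniformly.

The server does the clipping and rounding. An empty average is zero, and $0/\|0\|$ is a fixed unit vector. The server never stores all the $G_{i,k}$. It keeps only their sum over $A$, the estimate of group 1, and the four audited estimates.

### 4.2 Rate of convergence

**Theorem 3** (Convergence with audits). *Let $0<\delta\le0.1$ and $\kappa=1+L\Delta/\sigma^2$. Suppose that $S\ge Cd\Lambda$ and $\Gamma\ge C\kappa^2\min(n,S)^{15}$. In either case of Definition 1, Algorithm 1 uses at most $S$ bits of history, succeeds with probability at least $3/4$, and takes*
$$T\ \le\ C\,T_1\Big(\frac1n+\frac\delta S\Big)+C\,\frac{L\Delta}{\epsilon^2}$$
*rounds.*

The proof is in Appendix C.

**Corollary 4** (The value of history). *When the conditions of Theorems 1 and 3 both hold, the optimal number of rounds is*
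$$\Theta\Big(T_1\Big(\frac1n+\frac\delta S\Big)+\frac{L\Delta}{\epsilon^2}\Big).$$

**Remark** (Comparison with momentum). Worker momentum stores $nd$ numbers and has leading term $T_1(\frac1n+\delta)$. Audits reach the attack-free term $T_1/n$ with $O(\delta n+d\Lambda)$ bits and $O(nd)$ arithmetic operations per round.

**Remark** (Range of the parameters). The condition on $\Gamma$ asks that $\epsilon$ be polynomially small, and we have not optimized its exponent. For example, fix $L,\Delta,\sigma,\delta$, take $n=\lceil\epsilon^{-1/16}\rceil$, and let $d$ be a large multiple of $\log^2(1/\epsilon)$. For small $\epsilon$, Corollary 4 then covers every $S\ge C\log^3(1/\epsilon)$.

## 5 Conclusion

With $S$ bits of history, $n$ workers of which a $\delta$ fraction is Byzantine are worth $\Theta(\min(n,S/\delta))$ good workers, with or without variance reduction. Our upper bound is stated for small $\epsilon$, constant success probability and $\delta\le0.1$, and its constants are not practical. Our lower bound uses rare large gradients, so the trade-off for almost surely bounded noise remains open.

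# Appendix

## A A hard function in low dimension

**The tree.** Fix integers $m,r\ge1$ and let $K=2^r-1$. Arrange $1,\dots,K$ in a complete binary search tree. A node $v$ has height $l(v)\in\{1,\dots,r\}$, and unless it is a leaf, it has a left child $v^-$ and a right child $v^+$.

For $1\le j\le K+1$, let $\pi_j$ be the search path of $j-\frac12$, which turns right at $v$ exactly when $v<j$. This path has one node of each height. It contains $j-1$ if $j>1$, and it contains $j$ if $j\le K$. For $j<j'$, some node $v\in\pi_j\cap\pi_{j'}$ satisfies $j\le v<j'$.

**Keys and scores.** Each node has a key $u_v\in\{\pm m^{-1/2}\}^m$. Write $x=(y_1,\dots,y_r)$ with $y_l\in\mathbb R^m$. Let
$$\rho(y)=\sqrt{1+\|y\|^2},\qquad \hat y=\nabla\rho(y)=y/\rho(y).$$
Then $\|\nabla^2\rho\|\le1/\rho$, and the third derivative of $\rho$ is bounded by a universal constant.

Fix a smooth nondecreasing function $\theta$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Let $a_l=a2^{l/2}$, for a constant $a\ge2^9$ chosen below. For a node $v$ of height $l$, define
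$$s_v=2\langle u_v,y_l\rangle-\rho(y_l),\qquad b_v=\theta(s_v/a_l-1),\qquad \phi_l(s)=2\int_0^s\theta(t)\,\theta(2a_l+1-t)\,dt .$$
We say that $x$ *hits* key $v$ if $s_v(x)\ge0$. If the key is uniformly random and $x$ is fixed, Hoeffding's inequality gives
$$\Pr[x\text{ hits key }v]\le e^{-m/8}.\tag{1}$$

We have $\|\nabla s_v\|\le3$, $\langle\nabla s_v,u_v\rangle\ge1$ and $s_v\le\rho(y_l)$. The derivatives of $b_v$ vanish unless $s_v\ge a_l$, and in that case $\|\nabla^2s_v\|\le1/a_l$. Hence
$$\|\nabla b_v\|\le C/a_l,\qquad\|\nabla^2b_v\|\le C/a_l^2,\tag{2}$$
with $C$ independent of $a$. The function $\phi_l$ is nondecreasing, vanishes on $(-\infty,0]$, has slope $2$ on $[1,2a_l]$, and is at most $6a_l$.

**The counter.** Let $D_0=0$ and $D_l=2D_{l-1}+6a_l$, so that $D_l\le15a2^l\le15a_l^2$. Define recursively
$$F_v=-\phi_l(s_v)+(1-b_v)F_{v^-}+b_v(F_{v^+}-D_{l-1}),$$
with $F_{v^\pm}=0$ at a leaf. By induction, $F_v$ depends only on $y_1,\dots,y_l$ and takes values in $[-D_l,0]$. Writing $\nabla_l$ for the gradient in $y_l$, we have
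$$\nabla_lF_v=-\phi_l'(s_v)\nabla s_v+(F_{v^+}-D_{l-1}-F_{v^-})\nabla b_v,\tag{3}$$
where the last bracket lies in $[-2D_{l-1},0]$.

**Gates and hints.** For $1\le j\le K$, define the gate
$$\chi_j=\prod_{v\in\pi_j,\ v<j}\theta(2b_v-1)\prod_{v\in\pi_j,\ v\ge j}\theta(1-2b_v).$$
Call it *open* at $x$ if $\chi_j(x)>0$. At most one gate is open at any point, since two open gates would require both $b_v<\frac12$ and $b_v>\frac12$ at a common node. Where a gate is closed, all its derivatives vanish.

By (2), $\|\nabla\chi_j\|\le C/a$ and $\|\nabla^2\chi_j\|\le C/a^2$. Fix $a$ so that $\|\nabla\chi_j\|\le2^{-9}$. For $w=(w_1,\dots,w_K)$ with $w_j\in\mathbb R^m$, let
$$\bar f(x;w)=\sum_{l=1}^r\rho(y_l)+F_{\rm root}(x)-128\sum_{j=1}^K\chi_j(x)\langle w_j,\hat y_{l(j)}\rangle,\qquad \bar f(x)=\bar f(x;u).$$
We call the terms of the last sum *hints*.

**The oracle.** Let $0<p\le1$. A sample consists of independent vectors $\zeta_1,\dots,\zeta_K$. Each is zero with probability $1-p$, and is otherwise a uniformly random standard basis vector of $\mathbb R^m$. The oracle returns $\nabla\bar f(x;w)$ with $w_j=\frac mp\,u_j\odot\zeta_j$, where $\odot$ is the entrywise product. Note that $\mathbb Ew_j=u_j$ and $\mathbb E\|w_j\|^2=m/p$.

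**Lemma 1** (Regularity). *There is a universal $C_1\ge1$ such that $\bar f$ is $C_1$-smooth and $\bar f(0)-\inf\bar f\le C_1K$. The oracle is unbiased, has variance at most $C_1^2m/p$, and is mean-squared smooth with constant $C_1\sqrt{m/p}$.*

*Proof.* We claim that for $l'\le l\le l(v)$,
$$\|\nabla_lF_v\|\le Ca_l,\qquad\|\nabla_l\nabla_{l'}F_v\|\le Ca_{l'}/a_l .$$
If $l<l(v)$, these derivatives are convex combinations of those of the two children, so the bounds are inherited with the same constants.

Now let $l=l(v)$. The first bound, and the second for $l'=l$, follow from (2), (3) and $D_l\le15a_l^2$. For $l'<l$, the mixed derivative is the outer product of $\nabla b_v$ and $\nabla_{l'}(F_{v^+}-F_{v^-})$, so (2) and the first bound apply. This proves the claim. It gives
$$\|\nabla^2F_{\rm root}\|\le C\max_l\sum_{l'}2^{-|l-l'|/2}\le C.$$

If gate $j$ is open at $x$, it follows that
$$\|\nabla^2\bar f(x;w)\|\le C(1+\|w_j\|),\qquad\|\nabla\bar f(x;w)-\nabla\bar f(x)\|\le C\|w_j-u_j\|.$$
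If no gate is open, the terms involving $w_j$ are absent. This proves the smoothness and variance bounds. It also gives $\mathbb E\|\nabla^2\bar f(x;w)\|^2\le Cm/p$ at every $x$, and integrating along a segment yields mean-squared smoothness.

The oracle is unbiased because it is affine in $w$. Finally, $\bar f(0)=r$ and $\bar f\ge r-D_r-128$, where $D_r\le15a(K+1)$. ∎

**Lemma 2** (Large gradient). *If $x$ does not hit key $K$, then $\|\nabla\bar f(x)\|>1/8$.*

*Proof.* Walk down from the root. Turn right if $b_v=1$, turn left if $b_v=0$, and stop if $0<b_v<1$. For every visited node $v$ we have $\nabla_{l(v)}F_{\rm root}=\nabla_{l(v)}F_v$.

Suppose first that the walk stops at a node $v$ of height $l$. Then $a_l<s_v<2a_l$. Differentiate $\bar f$ in $y_l$ along $u_v$. The term $\rho(y_l)$ contributes at most $1$. By (3), $F_{\rm root}$ contributes at most $-2$. The hints contribute at most $128(2^{-9}+1/\rho(y_l))\le\frac12$. So the derivative is at most $-\frac12$.

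Otherwise the walk follows some $\pi_j$, including its final turn. Since $b_K=0$, we have $j\le K$. Then $\chi_j=1$ and $b_j=0$. Both values are extreme, so $\nabla\chi_j=0$ and $\nabla b_j=0$. Also $s_j<2a_{l(j)}$. Write $l=l(j)$, $y=y_l$, $u=u_j$, $\rho=\rho(y)$ and $\gamma=\langle u,\hat y\rangle$. Then
$$\nabla_l\bar f=\hat y-\phi_l'(s_j)(2u-\hat y)-\frac{128}\rho(u-\gamma\hat y),\qquad \gamma^2\le\|\hat y\|^2=1-\rho^{-2}.$$
Hence $\langle\nabla_l\bar f,u\rangle\le1-\phi_l'(s_j)-128\rho^{-3}$. This is at most $-1$ if $s_j\ge1$ or $\rho\le4$.

It remains to treat $s_j<1$ and $\rho>4$. Since $s_j=\rho(2\gamma-1)$, we have $\gamma<5/8$. For $e=u-\hat y$,
$$\langle\hat y,e\rangle=\gamma-\|\hat y\|^2<-\tfrac5{16},$$
$$\langle2u-\hat y,e\rangle=2-3\gamma+\|\hat y\|^2\ge0,\qquad\langle u-\gamma\hat y,e\rangle=1-\gamma^2-\gamma\rho^{-2}\ge0 .$$
As $\|e\|\le2$, we conclude that $\|\nabla_l\bar f\|>5/32$. ∎

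## B Proof of Theorems 1 and 2 – Necessity of a large history

We may assume $T\le e^{2\Lambda}$. Otherwise all the claims are immediate, since $T_1$ and $L\Delta/\epsilon^2$ are at most $e^{2\Lambda}$.

### B.1 The instance and the attack

Let $K=2^r-1$ be the largest number of this form not exceeding $\Gamma/(64C_1^2)$. Then $K\ge c\Gamma$ and $\ln(K+1)\le\Lambda$. Take $m=\lceil C_0\Lambda\rceil$, with a universal $C_0$ so large that
$$m\ge100,\qquad 2n(T+1)Ke^{-m/8}\le e^{-m/16}.\tag{4}$$
The assumption on $d$ gives $mr\le d$, and the loss ignores any remaining coordinates. Draw the keys independently and uniformly. Set
$$f(x)=8\epsilon\lambda\,\bar f(x/\lambda),\qquad p=\frac{64C_1^2m\epsilon^2}{\sigma^2},$$
where $\lambda=8C_1\epsilon/L$ in the smooth case and $\lambda=\sigma/L$ in the mean-squared smooth case. Scale the oracle in the same way. The assumption on $\sigma$ gives $p\le\delta/24$.

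By Lemma 1, this instance satisfies Definition 1. By Lemma 2, a successful output must hit key $K$ after rescaling. From now on we work in the coordinates of $\bar f$. Note that
$$mK/p\ge cT_1.\tag{5}$$

A worker's two points open at most two gates. We can therefore generate its answers from a pair $z=(\zeta,\zeta')$. The vector $\zeta$ serves the gate open at the first point. The second point uses $\zeta$ if it opens the same gate, and $\zeta'$ otherwise. For a good worker, $\zeta$ and $\zeta'$ are independent copies of $\zeta_1$. Call this law $P_0$.

Let $\beta=\delta/8$. A Byzantine worker answers in the same way, but draws $z$ from the following law $P_1$. Write $|z|$ for the entrywise absolute value. If $z$ has a negative entry, put
$$P_1(z)=\frac{1-\beta}\beta P_0(|z|).$$
Put all remaining mass on $z=0$. The mass away from zero is
$$\frac{1-\beta}{\beta}\big(2p(1-p)+3p^2\big)\le\eta:=\frac{3p}\beta\le1,$$
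so $P_1$ is well defined.

The mixture $Q=(1-\beta)P_0+\beta P_1$ satisfies $Q(z)=(1-\beta)P_0(|z|)$ for all $z\ne0$. It is therefore *symmetric*, meaning invariant under changing the signs of any entries.

Let $B_i$ indicate that worker $i$ is Byzantine. The $B_i$ are independent Bernoulli$(\beta)$ variables, independent of $(u,\omega)$. Let $Z_t$ collect the $n$ pairs of round $t$.

### B.2 Keys are found in order

For $0\le J\le K$, let $\mathcal O_J$ be the oracle obtained by replacing $s_v$ with $-1$ for all $v>J$. It has three properties.

1. It agrees with the true oracle at any point which hits no key $v>J$. Indeed, $b_v$ and $\phi_{l(v)}(s_v)$ then vanish near that point for all $v>J$.
2. It depends only on $u_1,\dots,u_{J+1}$. Indeed, for $j\ge J+2$ the gate $\chi_j$ contains the factor $\theta(2b_{j-1}-1)=0$.
3. If $z$ has a symmetric law, then the joint law of a worker's answers depends only on $u_1,\dots,u_J$. Indeed, the gates depend only on these keys. The key $u_{J+1}$ enters only through its entrywise product with one component of $z$, and that component serves no other gate.

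Call the query points of round $t\le T$ its *probes*. The output is the only probe of round $T+1$.

Define the *ordered run* as follows. Start with $J_0=0$. If $J_{t-1}<K$ and a probe of round $t$ hits key $J_{t-1}+1$, set $J_t=J_{t-1}+1$. Otherwise set $J_t=J_{t-1}$. Then answer round $t$ using $\mathcal O_{J_t}$.

**Lemma 3** (Coupling). *Suppose that the noise $(Z_t)$ and the tape are jointly independent of the keys. If the true run succeeds with probability at least $7/16$, then the ordered run has $\Pr[J_{T+1}=K]\ge3/8$.*

*Proof.* Call it an *accident* if a probe of round $t$ in the ordered run hits a key $v\ge J_{t-1}+2$. Fix the tape and the noise. By property 2, the event $\{J_{t-1}=j\}$ is determined by $u_1,\dots,u_{j+1}$, and so are the probes of round $t$ on that event. The later keys remain uniform. By (1) and (4), an accident occurs with probability at most $e^{-m/16}\le1/16$.

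Without an accident, no probe of round $t$ hits a key $v>J_t$. The two runs then coincide by property 1, and an output hitting key $K$ forces $J_{T+1}=K$. ∎

**Lemma 4** (Symmetric noise hides the keys). *If all the pairs are drawn independently from a symmetric law, then the ordered run has $\Pr[J_{T+1}=K]\le e^{-mK/16}$.*

*Proof.* Fix times $t_1<\dots<t_K\le T+1$. Consider the run with this prescribed schedule, in which round $t$ is answered by $\mathcal O_J$ with $J=\#\{j:t_j\le t\}$. If the counter of the ordered run increases exactly at these times, then in the prescribed run a probe of round $t_j$ hits key $j$, for every $j$.

In the prescribed run, property 3 shows that $u_j$ is independent of the collection formed by $\omega$, the keys $u_1,\dots,u_{j-1}$, and the answers before round $t_j$. This collection determines the probes of round $t_j$ and whether the earlier keys were hit on schedule.

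By (1), all $K$ hits occur with probability at most $(2ne^{-m/8})^K$. Sum over the at most $(T+1)^K$ schedules and apply (4). ∎

### B.3 Information gained in one round

Let $X_t=(u,\omega,h_t,J_{t-1})$ in the ordered run. Then $X_{t+1}$ is a fixed function of $(X_t,Z_t)$, and $J_{T+1}$ is a function of $X_{T+1}$. The next lemma is the standard tensorization of a strong data processing inequality (see Raginsky, 2016).

**Lemma 5** (Information per round). *Under the attack, $I(Z_t;X_t)\le\eta\,I(B;X_t)$.*

*Proof.* Write $Z_t=(z_1,\dots,z_n)$. Each $z_i$ is generated from $B_i$ with fresh randomness. Both $P_0$ and $P_1$ put mass at least $1-\eta$ on zero. So we may generate $z_i$ by first erasing $B_i$ with probability $1-\eta$, and outputting zero on an erasure. This gives the third inequality in
$$I(Z_t;X_t)\le\sum_iI(z_i;X_t,z_{<i})\le\sum_iI(z_i;X_t,B_{<i})\le\eta\sum_iI(B_i;X_t,B_{<i})=\eta\,I(B;X_t).$$
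The first two inequalities are the chain rule and data processing. The equality uses the independence of the $B_i$. ∎

### B.4 Putting it together

We compare the ordered run with a *reference* ordered run, whose pairs are independent with a symmetric law. Let $\mathrm{KL}_t$ be the relative entropy of the law of $X_t$ with respect to its reference law. Then $\mathrm{KL}_1=0$. Whenever Lemma 3 applies, data processing for the event $\{J_{T+1}=K\}$ and Lemma 4 give
$$\mathrm{KL}_{T+1}\ge\frac38\cdot\frac{mK}{16}-\ln2\ge\frac{mK}{64}.\tag{6}$$

**The term $\delta/S$.** Use the attack and the reference law $Q$. By Markov's inequality, $|\mathcal B|\le\delta n$ with probability at least $7/8$. So the true run succeeds with probability at least $7/16$, and (6) holds.

The marginal law of $Z_t$ is exactly $Q^{\otimes n}$. Data processing, the chain rule and Lemma 5 therefore give
$$\mathrm{KL}_{t+1}\le\mathrm{KL}_t+I(Z_t;X_t)\le\mathrm{KL}_t+\eta\,I(B;X_t).\tag{7}$$
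Since $B$ is independent of $(u,\omega)$, we have $I(B;X_t)\le S\ln2+\ln(K+1)\le2S$. Together with (5) and (6), this yields $T\ge c\delta T_1/S$.

**The term $1/n$.** Use no attackers. As the reference law, take $P_0$ with independent uniform signs attached to $\zeta$ and $\zeta'$. The relative entropy of $P_0$ with respect to this law is $2p\ln2$. Hence $\mathrm{KL}_{T+1}\le2npT\ln2$, and (5) and (6) give $T\ge cT_1/n$.

**The term $L\Delta/\epsilon^2$.** Use no attackers and the loss of the smooth case, with exact gradients. This instance belongs to both cases. Properties 1 and 2 still hold, and so does Lemma 3. Since $J_t\le t$, we get $T+1\ge K\ge cL\Delta/\epsilon^2$, where $K\ge3$.

The largest of the three bounds is at least a third of their sum. This proves Theorem 1.

**Information in the true run.** For Theorem 2 we need the information in the true state, which can differ from the ordered state after an accident. Modify both ordered runs by replacing $h$ with an absorbing symbol $\bot$ after the first round containing an accident, and freezing the counter from then on.

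The event used in the proof of Lemma 3 contains no accident, and freezing can only decrease the probability in Lemma 4. So (6) and (7) still hold. Under the attack, the modified state is a function of the true state $h_t$ and one bit recording whether an accident has occurred. Hence
$$I(B;X_t)\le I(\mathcal B;h_t\mid u,\omega)+\ln2+\ln(K+1)\le I(\mathcal B;h_t\mid u,\omega)+2\Lambda .$$
Summing (7) and using (5) and (6) proves Theorem 2. ∎

## C Proof of Theorem 3 – Convergence with audits

### C.1 Rounds and memory

In both cases $L\Delta/(\alpha^2q)\ge\Gamma\ge M^6$. Hence
$$W\ge\Gamma/M^6,\qquad L\Delta/\alpha^2\le N\le2L\Delta/\alpha^2.\tag{8}$$
A block takes $R_1+(q-1)R_2$ rounds, and there are $N/q$ blocks. So
$$T\le N\Big(1+\frac{\sigma^2/(\alpha^2q)+q-1}{M\ell}\Big).$$
The numerator equals $\sigma^2/\alpha^2$ in the smooth case and is at most $2\sigma/\alpha$ in the other case. Also $M\ell\ge\min(n/2,\,S/(60\delta))$. This gives the stated number of rounds.

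The groups, the audits and the output index are read from the tape. The set $A$ takes $M\le S/2$ bits. Beyond this, the server keeps $x_k$, $x_{k-1}$, the output, six running vector sums, and the running audit sum.

Because of the rounding, each stored coordinate is an integer multiple of a unit known in advance. Because of the clipping, these integers are bounded by a fixed polynomial in $e^\Lambda$, whatever the attackers send. They occupy $O(d\Lambda)\le S/2$ bits.

### C.2 Clean groups

Call a group *clean* if it contains no Byzantine worker, and *dirty* otherwise. Group 1 is dirty with probability at most $\ell\delta\le0.1$.

The number of Byzantine workers in all the groups is hypergeometric, with mean and variance at most $M/10$. If $M=n$, it is at most $M/10$ surely. Otherwise $M\ge1000$, and by Chebyshev's inequality it exceeds $M/5$ with probability at most $0.01$. From now on, fix a choice of groups in which group 1 is clean and at most $M/5$ groups are dirty.

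Call an alarm *false* if all its groups are clean. We analyze the run in which false alarms are ignored. It coincides with the real run unless a false alarm occurs.

Every other alarm deletes at least one dirty group and at most three clean ones. So there are at most $M/5$ such alarms, and the set $A_0$ of clean groups in $A$ always satisfies $|A_0|\ge M/5$.

**Lemma 6** (Error of a clean group). *For every clean group $i$ we can write $G_{i,k}=\nabla f(x_k)+\mu_k+\xi_{i,k}$, where $\mu_k$ does not depend on $i$ and $\|\mu_k\|\le\alpha$. Conditionally on the tape and on the past at the start of the block,*
$$\mathbb E\langle\xi_{i,k},\xi_{j,k}\rangle=0\quad(i\ne j\text{ clean}),\qquad\mathbb E\|\xi_{i,k}\|^2\le8M\alpha^2,\qquad\mathbb E\|\xi_{i,k}\|^4\le C\kappa^2M^3\alpha^4 .$$

*Proof.* Every step has length at most $5\alpha/(4L)$. By (8),
$$\|\nabla f(x_k)\|\le\sqrt{2L\Delta}+\tfrac54N\alpha\le3N\alpha\le\tau/2.$$
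We use the inequality $(t-R)_+\le t^2/(4R)$ for $R>0$.

Split every processed good answer into its conditional mean and a centered part. The means are the same for all clean groups, and their deviations from the ideal values add up to $\mu_k$. There are three sources of deviation.

- Clipping a gradient moves it by at most $(\|g-\nabla f\|-\tau/2)_+$. This causes a bias of at most $\sigma^2/(2\tau)\le\alpha/24$.
- A gradient difference has second moment at most $2\alpha^2$. Clipping it causes a bias of at most $\alpha/(2q)$.
- Rounding moves any vector by at most $\alpha/(4q)$.

Summing over a block gives $\|\mu_k\|\le\alpha$.

Reveal the good answers one at a time. The centered parts of group $i$ form a martingale started at the beginning of the block, whose value after step $k$ is $\xi_{i,k}$. Different groups move at different times, so these martingales are orthogonal.

The conditional variances of the increments have deterministic bounds whose sum is at most
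$$\frac{4\sigma^2}{\ell R_1}+(q-1)\frac{4\alpha^2}{\ell R_2}\le V:=8M\alpha^2 .$$
The increments themselves are bounded by
$$\max\Big(\frac{4\tau}{\ell R_1},\frac{4q\alpha}{\ell R_2}\Big)\le48\kappa M\alpha .$$
Finally, apply the inequality
$$\|\xi+e\|^4\le\|\xi\|^4+4\|\xi\|^2\langle\xi,e\rangle+8\|\xi\|^2\|e\|^2+3\|e\|^4$$
to each increment $e$. This gives $\mathbb E\|\xi_{i,k}\|^4\le8V^2+3(48\kappa M\alpha)^2V$. ∎

### C.3 Audits

**Lemma 7** (False alarms). *The expected number of false alarms is at most $0.01$.*

*Proof.* Consider an epoch whose secret quadruple is clean. The common terms cancel, so the audited product at step $k$ equals $\langle\xi_{i_1,k}-\xi_{i_2,k},\xi_{i_3,k}-\xi_{i_4,k}\rangle$. Let $Y_1,\dots,Y_W$ be its averages over the blocks.

By Lemma 6, the conditional mean of each $Y_w$ is zero if the two pairs of indices are disjoint, and at most $16M\alpha^2$ otherwise. In both cases it is at least $\alpha^2$ below the threshold. Also $\mathbb EY_w^2\le C\kappa^2M^3\alpha^4$.

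Chebyshev's inequality for the martingale differences bounds the probability of failing by $C\kappa^2M^3/W$. Summing over the $M^6$ epochs and using (8) gives $C\kappa^2M^{15}/\Gamma\le0.01$. ∎

**Lemma 8** (Aggregation error). *We have $\frac1N\sum_k\mathbb E\|\hat G_k-\nabla f(x_k)\|\le32\alpha$.*

*Proof.* Let $G^0_k$ be the average of $G_{i,k}$ over $A_0$. The vector $\hat G_k$ is the projection of $\bar G_k$ onto the ball of radius $M\alpha$ about $G_{1,k}$. Comparing it with the projection of $\nabla f(x_k)$ gives
$$\|\hat G_k-\nabla f(x_k)\|\le\min\big(\|\bar G_k-G^0_k\|,\,2M\alpha\big)+\|G_k^0-\nabla f(x_k)\|+\frac{\|G_{1,k}-\nabla f(x_k)\|^2}{4M\alpha}.\tag{9}$$
The set $A_0$ is fixed during an epoch. By Lemma 6, the second term has mean at most $\alpha+\sqrt{40}\,\alpha\le8\alpha$, and the third has mean at most $4.5\alpha$.

For the first term, call an epoch *quiet* if no quadruple in $A^4$ fails. The average of $\|\bar G_k-G_k^0\|^2$ over an epoch equals the average of $U(i_1,i_2,i_3,i_4)$ over $i_1,i_3\in A$ and $i_2,i_4\in A_0$. The two pairs overlap for at most a fraction $4/|A_0|\le20/M$ of these quadruples. In a quiet epoch, the average is therefore at most
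$$\alpha^2+\frac{20}M\cdot17M\alpha^2\le(19\alpha)^2 .$$
So the first term of (9) averages at most $19\alpha$ over a quiet epoch.

The secret quadruple affects no query or answer before the end of its epoch. Hence, given all those queries and answers, an epoch which is not quiet raises an alarm with probability at least $M^{-4}$. The expected number of such epochs is thus at most $M^4(M/5+0.01)\le M^5/4$. This is a fraction $1/(4M)$ of all epochs, so they add at most $\alpha/2$ to the average of the first term.

The total is $(8+4.5+19+0.5)\alpha=32\alpha$. ∎

### C.4 Putting it together

The vector $\nu_k$ is within $1/4$ of the unit vector along $\hat G_k$. Therefore
$$\langle\nabla f(x_k),\nu_k\rangle\ge\tfrac34\|\nabla f(x_k)\|-2\|\hat G_k-\nabla f(x_k)\|,\qquad\|\nu_k\|\le\tfrac54 .$$
By smoothness,
$$f(x_{k+1})\le f(x_k)-\frac\alpha L\Big(\tfrac34\|\nabla f(x_k)\|-2\|\hat G_k-\nabla f(x_k)\|-\alpha\Big).$$
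Sum over $k$ and apply (8) and Lemma 8 to get
$$\frac1N\sum_{k=1}^N\mathbb E\|\nabla f(x_k)\|\le\frac43\Big(\frac{L\Delta}{N\alpha}+64\alpha+\alpha\Big)\le88\alpha=0.088\,\epsilon .$$
By Markov's inequality, the output of the analyzed run has gradient norm above $\epsilon$ with probability at most $0.088$. A bad choice of groups has probability at most $0.11$, and a false alarm has probability at most $0.01$. The real run therefore fails with probability less than $1/4$. ∎
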